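# The Price of Avoiding the Alabama Paradox in Robust Decomposable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal funding policy can leave a school worse off when its district's budget grows. We determine, up to constant factors, the worst-case cost of ruling this out in robust decomposable Markov decision processes (MDPs). We consider $N$ schools sharing one resource over $T$ periods, with the same budget in every period, bounded integer costs, and exactly one free action in each state. A randomized funding rule is monotone if no school's worst-case expected reward falls as the budget rises. Its loss is the factor by which it misses the best gain over zero funding, measured both by the district's worst-case total and by the sum of the schools' separate worst cases. With $M=\min\{N,T\}$, the unavoidable loss is $\Theta(M)$ in general. It is $\Theta(\log M)$ if the transition probabilities are known, or if funding a school and then stopping never lowers its worst-case value. If both assumptions hold, it is $\Theta(\min\{\log N,\sqrt{\log T}\})$, and a factor of 1.4 suffices at all budgets above a constant multiple of $\log T$.

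*Keywords:* Markov processes, Robust dynamic programming, Resource monotonicity, School funding

## 1. Introduction

A school asked to support a tax increase will want to know that it cannot lose from it. An optimization model gives no such assurance. When the budget grows, a different combination of programs becomes affordable, and a school that was funded before may be dropped. In the apportionment of legislative seats this is called the Alabama paradox.

Dimitrov et al. (2014) introduce robust decomposable MDPs as a model of school funding, and their four-school example shows how unstable the allocation can be. Their policy favors the large impoverished school at a budget of 1, the small one at a budget of 2, and the large one again at a budget of 3. This leads us to ask what a district must give up to promise that a budget increase hurts no school.

We study one resource with a constant per-period budget, bounded integer costs and a single free action, and we allow lotteries. Our contributions in this setting are 1) a method that turns policies for separate budgets into a rule free of the paradox, 2) stylized districts showing that the method is worst-case optimal up to constants, in each of four classes of problems, and 3) a constant bound at large budgets when transitions are known and funding does no harm. Uncertain transitions turn out to raise the order of the price, whether or not funding can do harm.

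The rest of this section reviews earlier work on growing budgets. Section 2 describes the question in words, and Section 3 relates it to work on MDPs. Section 4 states the results, Section 5 constructs the rule, and Section 6 gives the lower bounds. Section 7 concludes.

### 1.1. Growing Budgets: Literature Review

Balinski and Young (1982) study the apportionment methods that avoid the Alabama paradox. Moulin and Thomson (1988) consider the same requirement for divisible goods, where it is called resource monotonicity, and show that it can be incompatible with efficiency and fairness taken together.

Bobtcheff et al. (2008) divide a budget among projects with ranges of increasing returns, and find that a project's optimal share need not be monotone in the budget. We measure the cost of removing such behavior, in the manner of the price of fairness of Bertsimas et al. (2011).

The closest quantitative work is on incremental maximization. Bernstein et al. (2022) construct nested solutions that are within a constant factor of optimal at every cardinality, and Disser et al. (2023) obtain the factor 1.772 by randomized scaling. Their assumptions make the optimal value per element nonincreasing. Our budget enters $T$ constraints at once, and the optimal value can double at each of many consecutive budgets. We show that no constant factor is then possible.

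## 2. The Model

A *district* divides an annual budget among its *schools*. Each school is a small MDP whose actions are funding levels, and whose transition probabilities are chosen by an adversarial *nature* from given uncertainty sets. A school's *guarantee* is its worst-case expected reward, less what it could count on with no funding.

A *funding rule* specifies a policy for every possible budget. The rule is *monotone* if each school's guarantee is nondecreasing in the budget. Our question is: *How much of the benefit of funding must a district give up to make its funding rule monotone?*

Some loss is unavoidable even in a large district with no uncertainty. Take two years and $n$ schools of each of three kinds. A school of the first kind gains 1 if it receives one unit in year 1. A school of the second kind gains 4 if it receives one unit in year 2. A school of the third kind gains 4 if it receives two units in year 1 and one unit in year 2. At budget $b$, the expected fractions of each kind that succeed satisfy
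$$x_1+2x_3\le b/n,\qquad x_2+x_3\le b/n .$$
At $b=n$ the gain is at most $(4+x_1)n$, and the optimum $5n$ funds the first two kinds. At $b=2n$ the gain is at most $(8-x_1)n$, and the optimum $8n$ funds the last two. If $x_1$ may not fall, the two gains total at most $12n$ instead of $13n$. A monotone rule therefore loses a factor of at least $13/12$ at one of the two budgets.

Lotteries are needed for any bounded answer. Suppose that, in a single year, one school gains 1 at cost 1 and another gains $H$ at cost 2. A deterministic monotone rule gains either nothing at budget 1 or only 1 at budget 2.

## 3. Related Work

Nilim and El Ghaoui (2005) and Iyengar (2005) establish dynamic programming for MDPs in which nature chooses a distribution separately for each state and action. We use their recursion for individual schools.

Whittle (1988) and Adelman and Mersereau (2008) develop relaxations of MDPs that are coupled only by resource constraints. Dimitrov et al. (2014) extend the Lagrangian relaxation to uncertain transitions, and Killian et al. (2022) study minimax regret for restless bandits. These papers treat one budget at a time. We know of no earlier bounds on the price of monotonicity in these models, with or without uncertainty.

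Three of our tools come from elsewhere. Lemma 4.5 is a dynamic version of randomized rounding for packing programs (Raghavan and Thompson, 1987; Srinivasan, 1999). The nearly disjoint sets in Section 6.2 are the polynomial designs of Nisan and Wigderson (1994). The randomly shifted geometric grid in Appendix A appears in Kao et al. (1996), and Disser et al. (2023) use it for incremental maximization.

## 4. Mathematical Formulation of the Model

### 4.1. Notation

There are $N$ schools and $T$ periods, and $M=\min\{N,T\}$. School $i$ has finite state and action sets, an initial state $s_{i,1}$, and rewards $r_i(s,a)$ of either sign. Its uncertainty sets $\mathbb P^i_{s,a}$ are nonempty compact sets of distributions on the next state. States record the period, so the data may vary over time and may include discounting. Each action has a cost in $\{0,1,\dots,c\}$. In each state exactly one action, the *passive* action $0$, has cost zero.

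In each period the district observes the history, may make random draws, and chooses the actions. A policy is *$b$-feasible* if their total cost never exceeds $b$ in any period. Nature then chooses one distribution from each school's uncertainty set, and the schools move independently. A strategy $\nu$ of nature may randomize and may use the whole history, including the district's draws so far.

The worst-case value of a school that is always passive is
$$v_i(s)=r_i(s,0)+\min_{p\in\mathbb P^i_{s,0}}p\cdot v_i,$$
with $v_i=0$ after period $T$. When school $i$ has state $s$, action $a$ and distribution $p$ in period $t$, its *advantage* is
$$d_{i,t}=r_i(s,a)+p\cdot v_i-v_i(s).$$
By telescoping, its *gain* under a policy $\pi$ is
$$\gamma_i(\pi,\nu)=\mathbb E\sum_{t=1}^T r_i(s_{i,t},a_{i,t})-v_i(s_{i,1})=\mathbb E\sum_{t=1}^T d_{i,t}.$$

The passive action always has nonnegative advantage, and it has zero advantage in period $T$. We call funding *harmless* if every action has nonnegative advantage under every allowed distribution. Intuitively, funding a school and then stopping leaves its worst case no lower than never funding it. The example of Dimitrov et al. has this property (Appendix B). Transitions are *known* if every uncertainty set is a single point.

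The guarantee of school $i$ is $g_i(\pi)=\inf_\nu\gamma_i(\pi,\nu)$. Inequalities and maxima of the vectors $g(\pi)$ are taken coordinatewise. We define the *pooled* and *itemized* totals
$$W(\pi)=\inf_\nu\sum_i\gamma_i(\pi,\nu),\qquad G(\pi)=\sum_i g_i(\pi).$$
We have $G\le W$, with equality when transitions are known. Let $W^*(b)$ and $G^*(b)$ be their suprema over $b$-feasible policies. Both are nondecreasing and vanish at $b=0$. The quantity $W^*(b)$ is the robust value of Dimitrov et al. at budget $b$, less that at budget 0.

A policy is *safe* if $g(\pi)\ge0$, in which case $W(\pi)\ge G(\pi)\ge 0$. A school that is kept passive has guarantee exactly 0. A *lottery* draws one of finitely many policies at the start. Because nature sees the draw, $g$, $G$ and $W$ of a lottery are the averages of their values on its outcomes.

A *rule* is a sequence of $b$-feasible policies $\pi^b$ for $b=0,1,2,\dots$. It is *monotone* if $g(\pi^b)\le g(\pi^{b+1})$ for all $b$. Since $\pi^0$ is passive, every policy of a monotone rule is safe. The *price of monotonicity* of a district is the infimum of the $\rho\ge1$ for which some monotone rule satisfies
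$$W(\pi^b)\ge W^*(b)/\rho\quad\text{and}\quad G(\pi^b)\ge G^*(b)/\rho\qquad\text{for all }b.$$
The second condition prevents a rule from being monotone merely because it promises nothing to any particular school.

### 4.2. The price of monotonicity

**Theorem 4.1.** *Fix $c\ge1$ and let $N,T\ge2$. The supremum of the price of monotonicity, over districts with $N$ schools and $T$ periods, has the following order. The constants depend only on $c$.*

| | Harmless funding | Arbitrary funding |
|---|---|---|
| Known transitions | $\Theta(\min\{\log N,\sqrt{\log T}\})$ | $\Theta(\log M)$ |
| Uncertain transitions | $\Theta(\log M)$ | $\Theta(M)$ |

*The lower bounds hold with two actions, of costs 0 and 1, and with box uncertainty sets.*

In the top left case, the unbounded loss is confined to small budgets.

**Theorem 4.2.** *There is an absolute constant $\kappa$ such that every district with known transitions and harmless funding has a monotone rule with*
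$$W(\pi^b)\ge W^*(b)/1.4\qquad\text{for all } b\ge\kappa c\ln(2T).$$
*If either assumption is dropped, then for every $k\ge1$ there is a district with $c=1$ and $T=2^{O(k)}$ in which every monotone rule has $G(\pi^b)\le (8/k)\,G^*(b)$ at some budget $b>2^k$ with $G^*(b)>0$.*

By the example in Section 2, the constant 1.4 cannot be lowered below $13/12$.

### 4.3. Combining policies

Monotonicity requires exact control of the guarantees, because anything extra that a school receives at one budget must be matched at all larger budgets. Lemma 4.3 provides this control.

**Lemma 4.3.** *Let $\pi_j$ be $b_j$-feasible for $j=1,\dots,k$, and let $0\le h\le\max\{0,g(\pi_1),\dots,g(\pi_k)\}$. Then some $(b_1+\dots+b_k)$-feasible policy has guarantee vector exactly $h$.*

*Proof.* Let $I_+=\{i:h_i>0\}$. For each $i\in I_+$ choose $j(i)$ with $g_i(\pi_{j(i)})\ge h_i$.

For $J\subseteq I_+$, define a policy $\pi_J$ that runs $k$ copies of the district, with copy $j$ controlled by $\pi_j$. In copy $j$, the schools $i\in J$ with $j(i)=j$ are the real ones. Its other schools are simulated, using fixed distributions from their uncertainty sets. Real schools outside $J$ are passive. This policy is $(b_1+\dots+b_k)$-feasible.

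Against any strategy of nature, copy $j$ evolves as $\pi_j$ does against a randomized strategy that privately generates everything outside the copy. Hence $g_i(\pi_J)\ge h_i$ for $i\in J$, while $g_i(\pi_J)=0$ for $i\notin J$.

Now draw $J$ by including each $i\in I_+$ independently with probability $\theta_i$. The guarantee of $i\in I_+$ is $\theta_i\varphi_i(\theta)$, where
$$\varphi_i(\theta)=\mathbb E\,g_i(\pi_{J\cup\{i\}})\ge h_i$$
is a polynomial in $\theta$. The map $\theta\mapsto(h_i/\varphi_i(\theta))_{i\in I_+}$ is continuous from $[0,1]^{I_+}$ to itself. By Brouwer's theorem it has a fixed point, and there the guarantee vector is $h$. □

### 4.4. Halving the budget

We next bound the loss from halving the budget. The difficulty is that nature can react to the district's choice of which schools to keep. We therefore make that choice at a random time which nature cannot foresee.

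**Lemma 4.4.** *Let $1\le b\le B\le2b$, and suppose $b=B$ or $b\ge c$. For every $B$-feasible policy $\pi$ there is a safe $b$-feasible policy $\pi'$ with*
$$G(\pi')\ge \frac{G(\pi)}{4cM},\qquad W(\pi')\ge \frac{W(\pi)}{4cM}.$$

*Proof.* Let $c'=\min\{c,b\}$. The policy $\pi$ uses no action of cost above $c'$, so we delete such actions. Let $\bar v_i$ be the robust optimal value of school $i$ with no budget constraint,
$$\bar v_i(s)=\max_a\Big[r_i(s,a)+\min_{p\in\mathbb P^i_{s,a}}p\cdot\bar v_i\Big],$$
and put $w_i=\bar v_i-v_i\ge0$.

To *adopt* a school is to play its maximizing actions from then on. Nature *resists* a school by playing the minimizing distributions. By backward induction, a school adopted in state $s$ has expected remaining advantage at least $w_i(s)$ against any strategy. Likewise, a school resisted from state $s$ has expected remaining advantage at most $w_i(s)$ under any policy. Budget $b$ pays for $m=\lfloor b/c'\rfloor$ adoptions, and $1/(4c)\le m/B\le1$.

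Suppose first that $M=N$. Let $\pi'$ adopt one uniformly random school at the start and keep the others passive. It is safe, and
$$W(\pi')\ge G(\pi')\ge\frac1N\sum_iw_i(s_{i,1}).$$
Nature can resist every school, so $G(\pi)\le W(\pi)\le\sum_iw_i(s_{i,1})$. This proves the lemma in this case.

Now suppose $M=T$. The policy $\pi'$ maintains a virtual district controlled by $\pi$. Let $\tau_i$ be the first period in which $\pi$ funds virtual school $i$, with $\tau_i=\infty$ if it never does. Through period $\tau_i$ the virtual state is the real state. Later virtual states are simulated with the resisting distributions.

All real schools are passive until an alarm rings. In period $t$, after $\pi$ has chosen its actions, an alarm that has not yet rung does so with probability $1/(T-t+1)$, by a fresh toss. At most $B$ schools have $\tau_i=t$. When the alarm rings, $\pi'$ adopts $m$ of them uniformly at random, or all of them if there are fewer. All other schools remain passive to the end. This policy is $b$-feasible.

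Fix a strategy $\nu'$ against $\pi'$. Define the *silent process* by conditioning on the alarm ringing in period $T$. The alarm period is uniform on $\{1,\dots,T\}$. Given that it equals $t$, the history before the toss in period $t$ has the same law as in the silent process.

In the silent process, the virtual district evolves as $\pi$ does against a strategy $\nu$ that privately generates the rest of that process and resists school $i$ from period $\tau_i$ on. In this process, define
$$X_i=\sum_{t<\min\{\tau_i,T\}}d_{i,t},\qquad Y_i=\sum_{t=1}^T w_i(s_{i,t})\mathbf 1\{\tau_i=t\}.$$
Both are nonnegative. Since a passive advantage in period $T$ is zero,
$$\gamma_i(\pi,\nu)\le\mathbb E X_i+\mathbb E Y_i .$$

Under $\pi'$, the advantages of school $i$ while it is not adopted are nonnegative. On the event that the alarm rings in period $T$, they contribute at least $\mathbb EX_i/T$. If the alarm rings in period $\tau_i$, the school is adopted with probability at least $m/B$. Adoption thus contributes at least $m\,\mathbb EY_i/(BT)$. Therefore
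$$\gamma_i(\pi',\nu')\ge\frac{\mathbb EX_i+\mathbb EY_i}{4cT}\ge\frac{\max\{0,\gamma_i(\pi,\nu)\}}{4cT}.$$
The same $\nu$ serves for all schools. Taking the infimum over $\nu'$ school by school gives safety and the bound on $G$. Summing over schools first gives the bound on $W$. □

A better bound holds when transitions are known and funding is harmless. A *local policy* controls one school using only its own history and independent randomness. For real $\mu\ge0$, let $L(\mu)$ be the largest total gain of local policies whose total expected cost is at most $\mu$ in each period.

This is the standard linear program in the schools' state-action frequencies. Thus $L$ is concave, continuous and nondecreasing, with $L(0)=0$. The frequencies of any $b$-feasible policy satisfy its constraints, so $L(b)\ge W^*(b)$.

**Lemma 4.5.** *Suppose transitions are known and funding is harmless. Let local policies have gains $u_i$ and total expected cost at most $\mu$ in each period, where $0<\mu\le x\le b-c$. Then some $b$-feasible policy has $g_i\ge(1-T\delta)u_i$ for all $i$, where*
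$$\delta=\exp\Big(-\frac{x\ln(x/\mu)-x+\mu}{c}\Big).$$
*In particular, for $b\ge2c$,*
$$W^*(2b)\le 8e\,(2T)^{2c/b}\,W^*(b).\tag{1}$$

*Proof.* Run the local policies independently. From the first period in which their requests exceed $b$, make every school passive.

Couple this with the uninterrupted run. Let $E_i$ be the event that, in the uninterrupted run, the schools other than $i$ request less than $x$ in every period. Their requests in one period are independent, lie in $[0,c]$, and have total mean at most $\mu$. The Chernoff bound and a union bound give $\Pr(E_i)\ge1-T\delta$.

On $E_i$ there is no interruption, and $E_i$ is independent of the uninterrupted trajectory of school $i$. All advantages are nonnegative, so $g_i\ge\Pr(E_i)u_i$.

For (1), take $x=b/2$ and $\mu=2b\theta$, with $\theta=(2T)^{-2c/b}/(4e)$. Then $\delta\le1/(2T)$, and
$$W^*(b)\ge \tfrac12L(2b\theta)\ge\tfrac\theta2 L(2b)\ge\tfrac\theta2W^*(2b).\qquad\square$$

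## 5. Constructing a Monotone Rule

We divide the positive budgets into *blocks*, where block $\ell\ge 0$ runs from $2^\ell$ to $\bar b_\ell=2^{\ell+1}-1$. Policies from the same block are too expensive to run together, so they share a lottery. Policies from much earlier blocks are cheap enough to run side by side.

Fix $F\in\{G,W\}$. The input is a safe $b$-feasible policy $\sigma^b$ for each $b\ge1$, with $F(\sigma^b)\ge f(b)\ge0$, where $f$ is nondecreasing on each block. The steps are as follows.

1. Set $\alpha_b=1$ if $b$ begins a block. Otherwise set $\alpha_b=1-f(b-1)/f(b)$, or $\alpha_b=0$ if $f(b)=0$. Let $D$ be an upper bound on the sum of the $\alpha_b$ over any block.
2. For $b$ in block $\ell$, let $\lambda^b$ be the lottery that plays $\sigma^j$ with probability $\alpha_j/D$ for $2^\ell\le j\le b$, and is otherwise passive.
3. Set $\hat g(b)=\max_{1\le j\le b}g(\lambda^j)$. Find two safe $b$-feasible policies whose guarantee vectors sum to $\hat g(b)-g(\lambda^b)$.
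4. Let $\pi^b$ be the uniform lottery over $\lambda^b$ and these two policies. Let $\pi^0$ be passive.

**Lemma 5.1.** *The policies in step 3 exist. The resulting rule is monotone, and $F(\pi^b)\ge f(b)/(3D)$ for all $b\ge1$.*

*Proof.* The $\sigma^j$ are safe, so $g(\lambda^b)$ is nonnegative and nondecreasing within each block. Let $b$ be in block $\ell$, and put
$$y=\max_{k\le\ell-2}g(\lambda^{\bar b_k}),\qquad z=g(\lambda^{\bar b_{\ell-1}}),$$
where a vector is zero if its blocks do not exist. Then $\hat g(b)=\max\{y,z,g(\lambda^b)\}$. We can therefore write $\hat g(b)-g(\lambda^b)=y'+z'$ with $0\le y'\le y$ and $0\le z'\le z$.

Both $\sum_{k\le\ell-2}\bar b_k$ and $\bar b_{\ell-1}$ are less than $2^\ell\le b$. By Lemma 4.3, $y'$ and $z'$ are guarantee vectors of $b$-feasible policies. It follows that $g(\pi^b)=\hat g(b)/3$, which is nonnegative and nondecreasing.

Finally, $\sum_{j=2^\ell}^b\alpha_jf(j)=f(b)$ by telescoping, so $F(\lambda^b)\ge f(b)/D$. The two policies of step 3 are safe and have $F\ge0$. □

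If $f(\bar b_\ell)\le Kf(2^\ell)$ for some $K\ge1$, then the inequalities $\alpha_b\le1$ and $1-1/x\le\ln x$ give
$$\sum_{b\text{ in block }\ell}\alpha_b\le\min\{2^\ell,\,1+\ln K\}.\tag{2}$$

*Proof of the upper bounds in Theorem 4.1.* We build one rule for $G$ and one for $W$, and choose between them by a fair coin. The result is monotone. Both rules are safe, so this costs a factor of at most 2.

*Harmless funding or known transitions.* Take $f=F^*/2$. Safe policies attaining $f$ exist. With harmless funding, every policy is safe. With known transitions, $F=G$, and Lemma 4.3 replaces $g(\pi)$ by $\max\{0,g(\pi)\}$.

For blocks with $2^\ell\ge c$, Lemma 4.4 gives $K=4cM$. The other blocks contain fewer than $c$ budgets. By (2) we may take $D=\max\{c,1+\ln(4cM)\}$, and the price is at most $12D=O(\log M)$.

*Both assumptions.* If $2^\ell\le\max\{2c,\sqrt{2c\ln(2T)}\}$, use the first bound in (2). Otherwise use the second, with $K$ from (1). It is at most
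$$1+\ln(8e)+\frac{2c\ln(2T)}{2^\ell}\le5+\sqrt{2c\ln(2T)}.$$
So we may also take $D=2c+5+\sqrt{2c\ln(2T)}$. Together with the previous case, this gives $O(\min\{\log N,\sqrt{\log T}\})$.

*Neither assumption.* Apply Lemma 4.4 to policies attaining half of the optimum. On blocks with $2^\ell\ge c$, it gives safe policies attaining the constant value $f(b)=F^*(2^{\ell+1})/(8cM)$. On the other blocks, taking $B=b$, it gives $f(b)=F^*(b)/(8cM)$. We may take $D=c$, and the price is at most $48c^2M$. □

## 6. Stylized Districts

In this section we prove the lower bounds. Each school can be funded at cost 1 or left passive, and earns nothing if it is never funded. Thus $v_i(s_{i,1})=0$. Schools and periods without rewards can be added to reach given values of $N$ and $T$.

The first three districts share a design. Fix integers $k\ge1$ and $b_0\ge k$, and set
$$b_j=b_0+j,\qquad n=2^kb_k,\qquad N_0=kn.$$
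There are $k$ groups $I_1,\dots,I_k$ of $n$ schools each. A *test* is a nonempty set $J$ of at most $b_k+1$ schools with $|J\cap I_j|\le b_j$ for every $j$. The number $Q$ of tests is at most $(N_0+1)^{b_k+1}$. A set of schools is *$b$-clear* if it contains no test of size $b+1$.

Intuitively, the members of a test may all need funding at once. Group $j$ becomes affordable at budget $b_j$ and is worth twice the group before it, but no two groups are affordable together.

**Lemma 6.1.** *Suppose a district on these schools has the following properties.*

*(i) $G^*(b_j)\ge n2^j$ for $j=1,\dots,k$.*

*(ii) For every $b\le b_k$ and every safe $b$-feasible $\pi$, there is a random set $A$ of schools that is $b$-clear with probability at least $1-2^{-k}$, such that $g_i(\pi)\le2^j\Pr(i\in A)$ for all $j$ and $i\in I_j$.*

*Then every monotone rule has $G(\pi^{b_l})\le(8/k)\,G^*(b_l)$ for some $l\in\{1,\dots,k\}$.*

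*Proof.* Call group $j$ *heavy* if $|A\cap I_j|\ge b_k$. Suppose $A$ is $b$-clear, with $b\le b_k$. A heavy group $j$ has $b_j\le b$, since otherwise $b+1$ of its members in $A$ form a test.

Also, at most one group is heavy. If $j$ and $j'$ both were, take $b_j$ members of $A\cap I_j$ and $k+1-j\le b_{j'}$ members of $A\cap I_{j'}$. They form a test of size $b_k+1$, which contains a test of size $b+1$.

For a monotone rule, let $x_j(b)=\sum_{i\in I_j}g_i(\pi^b)/(n2^j)$. This is nonnegative and nondecreasing in $b$. Put $\eta=2^{1-k}$. By (ii) and $b_k/n=2^{-k}$,
$$x_j(b)\le\frac{\mathbb E|A\cap I_j|}{n}\le\Pr(A\text{ is $b$-clear and $j$ is heavy})+\eta .$$
Hence $\sum_jx_j(b_k)\le1+k\eta\le2$, and $x_j(b_l)\le\eta$ for $j>l$. Using monotonicity for $j\le l$,
$$\frac{G(\pi^{b_l})}{n2^l}=\sum_j2^{j-l}x_j(b_l)\le\sum_{j\le l}2^{j-l}x_j(b_k)+\eta\,2^{k-l+1}.$$
The sum of the right side over $l=1,\dots,k$ is at most $2\cdot2+\eta2^{k+1}=8$. Some term is therefore at most $8/k$, and (i) completes the proof. □

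### 6.1. Known transitions and harmless funding

Take $b_0=k$. There is one period for each test, followed by a final period. A school in $I_j$ earns $2^j$ in the final period if it was funded in every period whose test contains it. Transitions are deterministic. Funding is harmless, because its only effect is to keep a school eligible.

Funding $J\cap I_j$ in the period of each test $J$ proves (i). For (ii), let $A$ be the set of schools that earn their reward. All members of a test contained in $A$ were funded in one period, so $A$ is always $b$-clear.

This district has $2^{O(k)}$ schools and $Q+1=2^{O(k^2)}$ periods. Taking the largest $k$ that fits gives the bound $\Omega(\min\{\log N,\sqrt{\log T}\})$. If no $k$ fits, here or below, the claimed bound is a constant and holds because the price is at least 1.

### 6.2. Uncertain transitions and harmless funding

With uncertainty, a test no longer needs a period of its own. Let $\Delta=N_0b_k$, and choose a prime $q$ with
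$$(b_k+1)\Delta<q\le2(b_k+1)\Delta.$$
Since $Q\le q^{b_k+1}$, we can assign to the tests distinct polynomials of degree at most $b_k$ over $\mathbb F_q$. Let $\Gamma_J\subset\mathbb F_q^2$ be the graph of the polynomial of test $J$. Each graph has $q$ points, and two different graphs share at most $b_k$ points.

A *round* is an assignment period followed by $q^2$ periods labeled by the points of $\mathbb F_q^2$. On leaving the assignment period, each school $i$ is handed a test $J_i$ that contains it. The school *passes* if it is funded in all but at most $\Delta$ of the periods in $\Gamma_{J_i}$. Rounds have two properties.

**(R1)** *With budget $b_j$, the district can make all of $I_j$ pass, whatever the assignment.* Fund $i\in I_j$ at those points of $\Gamma_{J_i}$ that lie on no graph $\Gamma_{J_{i'}}$ with $i'\in I_j$ and $J_{i'}\ne J_i$. School $i$ misses at most $nb_k\le\Delta$ points. The schools funded in any one period hold the same test $J$. They lie in $J\cap I_j$, so there are at most $b_j$ of them.

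**(R2)** *With budget $b\le b_k$, if a test $J$ of size $b+1$ is handed to all its members, then one of them fails.* They need $(b+1)(q-\Delta)$ units during the periods of $\Gamma_J$. This exceeds the $bq$ units available, because $q>(b+1)\Delta$.

The district consists of $N_0$ rounds and a final period, in which a school in $I_j$ earns $2^j$ if it has passed every round. The uncertainty set for $J_i$ consists of all distributions on the tests containing $i$, and is a box.

A school's state records the period, whether it has failed, its current test and its number of misses. The value $v_i$ is nonincreasing in failures and misses. The only effect of funding is to prevent a miss, so funding is harmless.

Property (i) follows from (R1). For (ii), let nature examine, before each round, the schools that have passed so far. If they contain a test of size $b+1$, nature hands it to its members, and by (R2) one of them fails. After $N_0$ rounds the surviving set $A$ is $b$-clear. Against this strategy a school $i\in I_j$ gains $2^j\Pr(i\in A)$, which bounds its guarantee.

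For $b_0=k$, both $N_0$ and the number of periods $N_0(q^2+1)+1$ are $2^{O(k)}$. This gives the bound $\Omega(\log M)$.

### 6.3. Known transitions and arbitrary funding

If abandoning a school is costly enough, chance can take the place of nature. Begin with one enrollment period for each school. A school *enrolls* if it is funded in its own period. One round follows, in which each $J_i$ is uniform among the tests containing $i$.

In a final period, an enrolled school in $I_j$ earns $2^j$ if it passed and $-H$ if it failed, where $H=N_04^kQ^{N_0}$. Other schools earn nothing.

Enrolling $I_j$ and applying (R1) proves (i). For (ii), let $A$ be the enrolled set, so that $g_i\le2^j\Pr(i\in A)$ for $i\in I_j$. If $A$ contains a test of size $b+1$, then with probability at least $Q^{-N_0}$ all its members are handed that test. By (R2), one of them then fails. A safe policy therefore satisfies
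$$0\le G(\pi)\le N_02^k-HQ^{-N_0}\Pr(A\text{ is not $b$-clear}),$$
so this probability is at most $2^{-k}$. For $b_0=k$ there are again $2^{O(k)}$ schools and periods, which gives $\Omega(\log M)$.

The districts of Sections 6.2 and 6.3 also have $2^{O(k)}$ periods when $b_0=2^k$. With this choice, Lemma 6.1 proves the second statement of Theorem 4.2.

### 6.4. Uncertain transitions and arbitrary funding

Let $K=M-1$, and take $K$ schools and $K+1$ periods. School $j$ enrolls if it is funded in period $j$. On the transition into the last period, nature makes each enrolled school *easy* or *hard*, with any probabilities. An easy school earns 1. A hard school $j$ earns $K2^j$ if it is funded in the last period, and $-K2^j$ otherwise. Schools that do not enroll earn nothing.

At budget 1, enroll every school and then fund the hard school of largest index. If no school is hard, the total is $K$. If the largest hard index is $j$, the total is at least $K(2^j-\sum_{i<j}2^i)=2K$. Hence $W^*(1)\ge K$.

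In a monotone rule, $\pi^1$ is safe. Nature has no choice to make before enrollment ends, so the law of the enrolled set does not depend on its strategy. Against the strategy that makes every school hard, safety requires
$$\Pr(j\text{ enrolls})\le2\Pr(j\text{ is funded in the last period}).$$
Summing over $j$ shows that at most 2 schools enroll in expectation. The strategy that makes every school easy then gives $W(\pi^1)\le2$. The price is at least $(M-1)/2$, and this completes the proof of Theorem 4.1.

## 7. Discussion and Conclusion

Within the model of Section 4.1, we have found the order of the cost of promising that no school loses from a larger budget. With known transitions and harmless funding, the cost is at most of order $\sqrt{\log T}$ however many schools there are, and it is a small constant at large budgets. Either uncertainty or the possibility of harm raises it to order $\log M$. Together they raise it to order $M$, and that loss can occur already between budgets 0 and 1.

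The two totals play different roles under uncertainty. The lower bound of Section 6.2 concerns the itemized total $G$, and that of Section 6.4 concerns the pooled total $W$. If only $G$ is of interest, Lemma 4.3 makes any policy safe, so the argument of Section 5 gives $O(\log M)$ in all four classes.

Our results are about existence. The construction takes near-optimal policies as input and uses a fixed point, and we do not claim that it runs in polynomial time. The lower bounds use rewards of very different sizes, and two of them use large state spaces, so the price may be smaller for schools with a few ordered proficiency levels. The exact large-budget constant, which lies between $13/12$ and 1.4, also remains open.

## Appendix A. Large Budgets

Here we prove the first statement of Theorem 4.2. For each $\beta>0$, choose local policies $\sigma_i^\beta$ attaining $L(\beta)$. They come from a parametric linear program, so they can be chosen measurably in $\beta$.

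Let $a=1.7$. Each school independently draws $U$ uniformly from $[0,1]$ and forms the grid $\beta_j=e^{a(j+U)}$, $j\in\mathbb Z$. At level $\mu>0$, school $i$ follows whichever policy $\sigma_i^{\beta_j}$ with $\beta_j\le a\mu$ gives it the largest gain. A maximizer exists, because these gains lie in $[0,L(\beta_j)]$ and so tend to 0 as $j\to-\infty$. Let $u_i(\mu)$ be the resulting expected gain. It is nondecreasing in $\mu$, since the set of choices grows with $\mu$.

In any period, a school's expected cost is at most the sum of the expected costs of all its choices. Each grid has the same law, with intensity $d\beta/(a\beta)$. The total expected cost is therefore at most
$$\int_0^{a\mu}\beta\,\frac{d\beta}{a\beta}=\mu .$$

The largest grid point $Z\le a\mu$ is distributed as $a\mu e^{-aU}$, and each school gains at least as much as under $\sigma_i^Z$. Since $L$ is concave and nondecreasing with $L(0)=0$,
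$$\sum_iu_i(\mu)\ge\mathbb EL(Z)\ge L(\mu)\,\mathbb E\min\{1,ae^{-aU}\}=\Big(\frac{1+\ln a}{a}-e^{-a}\Big)L(\mu)\ge0.7176\,L(\mu).$$

Apply Lemma 4.5 with $\mu=0.998b$ and $x=0.999b$. Then $\delta=e^{-\kappa_0b/c}$ for an absolute constant $\kappa_0>0$. If $\kappa$ is large enough, every $b\ge\kappa c\ln(2T)$ satisfies $x\le b-c$ and $T\delta\le0.002$.

For these budgets, Lemmas 4.5 and 4.3 give a $b$-feasible policy $\pi^b$ with guarantee vector exactly $0.998\,u(0.998b)$. For smaller budgets, let $\pi^b$ be passive. This rule is monotone, and for $b\ge\kappa c\ln(2T)$,
$$W(\pi^b)\ge0.998^2\cdot0.7176\,L(b)\ge W^*(b)/1.4.\qquad\square$$

## Appendix B. Funding in the Four-School Example Is Harmless

In the example of Dimitrov et al. (2014, Appendix D), rewards depend only on the proficiency level and increase with it. The passive action is *small* funding. The uncertainty sets of wealthy schools do not depend on the action, so only impoverished schools need checking.

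A box with bounds $[l_j,u_j]$ has a stochastically smallest distribution, obtained by filling the lowest levels first. Its distribution function at level $k$ is $\min\{\sum_{j\le k}u_j,\;1-\sum_{j>k}l_j\}$. From *failing* and *poor*, the smallest passive distribution puts all its mass on *failing*, so every distribution dominates it. For the other states, the values at the first four levels are as follows.

| State | small | medium | large |
|---|---|---|---|
| average | .3, .9, 1, 1 | .2, .6, 1, 1 | .1, .7, 1, 1 |
| good | .2, .5, 1, 1 | .1, .3, .7, 1 | .05, .15, .35, 1 |
| excellent | .1, .3, .7, 1 | .05, .15, .35, .7 | 0, .05, .15, .3 |

The smallest passive distribution increases stochastically with the state. By backward induction, $v_i$ is nondecreasing in the proficiency level. In each row the funded distributions dominate the passive one, so every advantage is nonnegative.
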